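# The Number of Features Needed in Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order as the number of classes $C$ grows, how many linear features are needed in the worst case to classify homoscedastic Gaussian distributions with known parameters. Suppose the class means lie in $\mathbb R^p$, with $p<C$, and the Bayes error would be $e$ if the common covariance were multiplied by $s\ge1$. Our main result shows that, up to rounding and a factor arbitrarily close to one,
$$\frac{2\ln C}{\ln\big(1+s(C^{2/p}-1)\big)}$$
features suffice for a Bayes error arbitrarily close to $e$ or below it. This holds for all means and all priors, and a uniformly random subspace attains it. We then construct problems on which even the Bayes optimal subspace needs this many features. The proof exchanges noisy coordinates for precise ones, and shows that almost no class information is lost in the exchange. We also determine, up to constant factors, the value of $s$ needed for any given number of features, including one and two.

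**Index terms:** Linear discriminant analysis, feature extraction, Bayes error, random projection, mutual information, channel capacity.

## 1 Introduction

Discriminant analysis seeks a few linear features from which $C$ classes can still be recognized. For Gaussian classes with a common covariance matrix, the Linear Discriminant Analysis (LDA) of Fisher [11] and Rao [17] loses nothing when it keeps the whole span of the centered, whitened class means. This span has some dimension $p\le C-1$. With $d<p$ features, LDA can be far from optimal. Hamsici and Martinez [12] showed how to compute the Bayes optimal subspace for $d=1$, by solving one convex problem for each ordering of the projected means. They added further features greedily.

An optimization algorithm does not tell us how good its optimum will be, or how large $d$ must be for a good subspace to exist. This is the question behind the search in [12] for the smallest space that separates the classes. Consider, for example, a recognition system with a million identities and 512 features, which would still work if the variance of its noise were ten times larger. We would like to know how many features this margin allows us to discard, whatever the arrangement of the classes.

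In this paper, we answer this question for homoscedastic Gaussian classes with known parameters, as $C\to\infty$. If the margin is a factor $s$, the worst-case number of features is, to first order and up to rounding,
$$D(C,p,s)=\frac{2\ln C}{\ln\big(1+s(C^{2/p}-1)\big)}.\tag{1}$$
No assumption is made on the means, the priors or the size of the Bayes error. The result is uniform in $p<C$ and $s\ge 1$.

The formula has a simple reading. By Shannon's theorem [20], $C^{2/p}-1$ is the signal-to-noise ratio at which $C$ ideally placed classes become distinguishable in $p$ dimensions. The equation $d=D$ says that
$$s=\frac{C^{2/d}-1}{C^{2/p}-1}.$$
It is natural that ideally placed classes should require this margin. The substance of our result is that no arrangement requires more features than they do, although a linear map cannot place the projected means freely.

Section 2 defines the problem and reviews earlier work. Section 3 proves the main result. Section 4 treats a given number of features and derives approximations. Conclusions are in Section 5.

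## 2 The Limits of Existing Guarantees

A *problem* consists of means $\mu_i\in\mathbb R^p$ and priors $\pi_i>0$. The class label is $Y$. For a subspace $V$ with orthogonal projector $P_V$, let $e_V(s)$ be the Bayes error of predicting $Y$ from
$$\sqrt s\,P_V\mu_Y+z,$$
where $z$ is a standard Gaussian vector in $V$. We call $s$ the *gain*, and write $e(s)$ when $V=\mathbb R^p$. These errors do not increase with $s$.

Thus $e_V(s)$ is the error in $V$ of the classes $N(\mu_i,I/s)$, and $e(1)$ is their error in the whole space after the covariance is multiplied by $s$. Whitening puts any homoscedastic problem in this form. We want the smallest $d$ for which some $d$-dimensional $V$ satisfies $e_V(s)\le e(1)+\varepsilon$.

LDA gives no such guarantee for any $s$. With equal priors, place $2d$ means at $\pm R$ on the first $d$ axes. Space the others widely on the next axis, with average zero. Then $e(1)$ is as small as we like. For large $R$, however, LDA selects the first $d$ axes and has error at least $1-(2d+1)/C$. Weighted scatter matrices [14], max-min distance analysis [5] and mutual information criteria [7] address this bias. Like [12], these methods take $d$ as given.

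General bounds on $d$ have come from the Johnson–Lindenstrauss lemma [13]. Dasgupta [8] and Durrant and Kabán [10] used it to reduce well-separated Gaussian classes to $O(\ln C)$ dimensions. A random projection multiplies all squared distances by nearly $d/p$ when $d\gg\ln C$. This suggests the answer $p/s$, which agrees with (1) in that range only. Sums of pairwise errors can be used for smaller $d$, as in Section 3.2 below. They lose a constant factor in $s$, and hence in $d$ when $d$ is proportional to $\ln C$.

Other results concern different models. These include random projections of disjoint convex sets [3], and classes concentrated near subspaces, for which [16] bounds a classification capacity and [18] bounds the number of measurements at low noise. Abramovich and Pensky [1] study feature selection with many classes.

The closest work in technique is on random linear estimation. There, the limiting mutual information is known for Gaussian matrices and signals with independent, identically distributed coordinates [4, 19]. From Reeves and Pfister [19] we take the idea that a small second difference of the mutual information makes the next measurement conditionally Gaussian. Our proof of this step uses the two-sample argument of Diaconis and Freedman [9]. Lemma 4 is a version, for individual outcomes, of the area arguments of coding theory [15]. Our class means have no product structure, so we compare the two mutual informations without computing either.

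## 3 The Number of Features

Throughout, $\Lambda=\ln C$ and $\tau=C^{2/p}-1$. A *random subspace* is uniformly distributed among those of its dimension, and is known to the classifier.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $C_0$ such that the following holds for all $C\ge C_0$ and $p\ge 1$, with $D$ given by (1).*

*(a) Let $s\ge1$ and $(1+\varepsilon)D\le d\le p$. For every problem in $\mathbb R^p$ with at most $C$ classes, a random $d$-dimensional subspace satisfies*
$$\mathbb E\,e_V(s)\le e(1)+\varepsilon .$$

*(b) If $p<C$, there is a problem in $\mathbb R^p$ with $C$ equally likely classes and $e(1)\le\varepsilon$ such that, for every $s\ge1$ and every subspace $V$,*
$$e_V(s)\ge 1-\frac{\dim V}{D}-\varepsilon .$$

For $p<C$, the smallest dimension that guarantees $e_V(s)\le e(1)+\varepsilon$ on all problems therefore lies between $(1-3\varepsilon)D$ and $\lceil(1+\varepsilon)D\rceil$.

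The proof occupies the rest of this section. Section 3.1 removes classes that are rarely recognized. Section 3.2 handles $d\ll\Lambda$. Section 3.3 contains the main step, a comparison of mutual informations. Section 3.4 converts it into (a), and Section 3.5 deduces (b) from (a).

### 3.1 Reliable classes

Let $\mathcal R_i$ be the Bayes decision regions in $\mathbb R^p$ at gain 1, with ties broken by index. Fix $\eta\in(0,1/2)$ and let $\kappa=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard Normal cdf. Call class $i$ *reliable* if $\Pr(\mu_i+z\in\mathcal R_i)\ge\eta$. Reliable classes have distinct means.

Let $A$ be the set of reliable classes, and let $e'$ denote errors in the problem conditioned on $Y\in A$. Deleting classes enlarges the remaining regions, so every class of the new problem is reliable. Moreover,
$$1-e(1)\le\eta+\pi(A)(1-e'(1)),\qquad 1-e_V(s)\ge\pi(A)(1-e'_V(s)).$$
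Hence, at a cost of $\eta$ in our upper bounds, we may assume that all classes are reliable.

For two classes $i\neq j$, write
$$u=\mu_j-\mu_i,\qquad r=\|u\|,\qquad w=\ln(\pi_i/\pi_j),\qquad T(t)=\frac{tr^2}{2}+\frac wt .$$
At gain $t^2$, the observation $t\mu_i+g$ gives $j$ a larger posterior than $i$ exactly when $\langle g,u\rangle>T(t)$.

**Lemma 1.** *(i) A ball of radius $R$ contains at most $\eta^{-2}(1+6R^2/p)^{p/2}\le\eta^{-2}e^{3R^2}$ reliable means.*

*(ii) Two reliable classes satisfy $|w|\le r^2/2+\kappa r$. Consequently, for $t>t'\ge1$,*
$$T(t)-T(t')\ge(t-t')\Big[\Big(1-\frac1t\Big)\frac{r^2}2-\kappa r\Big].\tag{2}$$

*Proof.* Let $v=R^2/p$. Let $q$ be the Gaussian density with covariance $(1+v)I$ centered at the center of the ball, and let $f_i$ be the density of $N(\mu_i,I)$. For a mean in the ball,
$$\int\frac{f_i^2}{q}\le\Big[\frac{(1+v)^2}{1+2v}\exp\frac{2v}{1+2v}\Big]^{p/2}\le(1+6v)^{p/2},$$
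since $e^x\le1+2x$ on $[0,1]$. By Cauchy–Schwarz, a reliable class has $\int_{\mathcal R_i}q\ge\eta^2(1+6v)^{-p/2}$. The regions are disjoint, which gives (i).

A sample of class $j$ favors $j$ over $i$ with probability $\Phi(r/2-w/r)$, and this is at least $\eta$. So $w\le r^2/2+\kappa r$, and the same holds for $-w$. Finally, $T(t)-T(t')=(t-t')(r^2/2-w/(tt'))$. □

We also need two standard estimates.

**Lemma 2.** *For a random $k$-dimensional subspace $V$ of $\mathbb R^n$, $u\neq0$, $t\ge0$ and $0<\alpha<1$,*
$$\mathbb E\,e^{-t\|P_Vu\|^2}\le\Big(1+\frac{2t\|u\|^2}{n}\Big)^{-k/2},\qquad \Pr\Big(\|P_Vu\|^2\le(1-\alpha)\frac kn\|u\|^2\Big)\le e^{-k\alpha^2/4}.$$

*Proof.* Multiplying $\|P_Vu\|^2$ by an independent $\chi^2_n/n$ gives a variable distributed as $\|u\|^2\chi_k^2/n$. Jensen's inequality gives the first bound. The second follows by Markov's inequality with $2t\|u\|^2/n=\alpha/(1-\alpha)$. □

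We will combine this with the Bhattacharyya bound. If $f_i,f_j$ are Gaussian densities with identity covariance and means at distance $x$, then
$$\int\min(\pi_if_i,\pi_jf_j)\le\sqrt{\pi_i\pi_j}\;e^{-x^2/8}.\tag{3}$$

### 3.2 A bound for every dimension

Define
$$S=S(C,p,d)=\frac{C^{2/d}-1}{C^{2/p}-1}.$$
Bernoulli's inequality gives $S\ge p/d$ for $d\le p$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $K$ with the following property. If $C\ge2$, $1\le d<p$ and $s\ge KS$, then every problem in $\mathbb R^p$ with at most $C$ classes satisfies $\mathbb E\,e_V(s)\le e(1)+\varepsilon$ for a random $d$-dimensional $V$.*

*Proof.* Take $\eta=\varepsilon/3$ and assume all classes are reliable. Visit the classes in order of decreasing prior. Keep a class if its mean is at distance at least $\eta$ from those already kept.

Every class can be assigned to a kept class whose prior is no smaller and whose distribution is within $\eta$ in total variation. Since the $\mathcal R_i$ are disjoint, $1-e(1)\le\eta+\pi(\text{kept})$. By (3), Lemma 2 and $\sqrt{\pi_i\pi_j}\le(\pi_i+\pi_j)/2$, it suffices to show that every kept class satisfies
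$$\sum_k\beta_k\le\eta,\qquad \beta_k=\Big(1+\frac{sr_k^2}{4p}\Big)^{-d/2}.$$
Here $r_k$ is the distance to its $k$th nearest kept mean.

Write $s=24LS$ with $L\ge3$. Since $r_k\ge\eta$ and $S\ge p/d$, each $\beta_k$ is at most $(1+6L\eta^2)^{-1/2}$.

For large $k$ we use $G(x)=1+S(x^{2/p}-1)$. As a function of $x^{2/p}$, this is a chord of the convex function $x^{2/d}$. So $G(x)\ge x^{2/d}$ on $[1,C]$. For $x=\eta^2k\ge1$, Lemma 1(i) gives
$$\beta_k\le\big(1+L(G(x)-1)\big)^{-d/2}\le x^{-2}+(2/L)^{d/2}G(x)^{-d/2}.$$
The last step uses $1+L(G-1)\ge G^2$ when $G\le2$, and $1+L(G-1)\ge LG/2$ otherwise.

We claim that $\int_1^CG^{-d/2}dx\le8d^2$. The integral equals $\int_0^\Lambda e^{f(h)}dh$, where $f(h)=h-\frac d2\ln G(e^h)$. This function is convex and vanishes at both ends, which proves the claim if $\Lambda\le4d^2$. Otherwise, $G(\sqrt C)\ge C^{2/d-1/p}/2$ and $p\ge d+1$ give
$$f(\Lambda/2)\le-\frac{\Lambda}{4d}+\frac d2\le-\frac\Lambda{8d}.$$
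By convexity, $f(h)\le-\min(h,\Lambda-h)/(4d)$, so the integral is at most $8d$.

For any integer $k_1\ge\eta^{-2}$ we now have
$$\sum_k\beta_k\le\frac{k_1}{\sqrt{1+6L\eta^2}}+\frac1{\eta^4k_1}+\frac{8d^2}{\eta^2}\Big(\frac2L\Big)^{d/2}.$$
Choosing first $k_1$ and then $L$ makes this at most $\eta$ for all $d$. □

### 3.3 Exchanging weak measurements for strong ones

When $d$ is proportional to $\Lambda$, we cannot afford the factor $K$. The next result avoids it at the level of mutual information.

**Theorem 3.** *Fix $\delta\in(0,1)$. Consider a sequence of parameters with $C\to\infty$, $d\le p$, $d/\Lambda$ converging to a positive finite limit, and $\frac d2\ln(1+s\tau)\ge(1+\delta)\Lambda$. For any random vectors $X\in\mathbb R^p$ taking at most $C$ values, a random $d$-dimensional $V$ satisfies*
$$I(X;\sqrt sP_VX+z\mid V)\ge I(X;X+z)-o(\Lambda),$$
*where $z$ is standard Gaussian in the respective space.*

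*Proof.* Decrease $s$ until the hypothesis is an equality. Put $a=s\tau$, $d_0=d/(1+\delta)$ and $\psi_b(m)=\frac12\ln(1+bm)$. Then
$$d_0\psi_a(1)=p\,\psi_\tau(1)=\Lambda.\tag{4}$$
Thus $a$ has a positive finite limit, $\tau\le a$, and $p\tau=O(\Lambda)$. The convex function $(1+\tau m)^{p/d_0}$ agrees with $1+am$ at $m=0$ and $m=1$. Therefore
$$p\,\psi_\tau(m)\le d_0\psi_a(m)\qquad(0\le m\le1).\tag{5}$$

Let $U=X/\sqrt\tau$ and draw a uniformly random orthonormal basis. A *measurement of strength $b$* along a basis vector $v$ is $\sqrt b\langle v,U\rangle$ plus independent $N(0,1)$ noise. Call it *strong* if $b=a$ and *weak* if $b=\tau$.

Let $O_{k,l}$ consist of $k$ strong and $l$ weak measurements along distinct basis vectors, together with those vectors. Put $F(k,l)=I(X;O_{k,l})$. We must show that $F(d,0)\ge F(0,p)-o(\Lambda)$.

The plan is as follows. A new measurement will turn out to carry about $\psi_b(m)$ nats, where $m$ is the posterior variance of an unmeasured coordinate of $U$. Since $X$ holds at most $\Lambda$ nats, (4) will force $m\le1$ once $k/d_0+l/p$ slightly exceeds 1. Then (5) lets us replace $p/d_0$ weak measurements by one strong measurement.

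Measurements are independent given $X$ and the basis. So, for two further strong measurements $y,y'$ along $v,v'$,
$$J(k,l):=2F(k+1,l)-F(k,l)-F(k+2,l)=I(y;y'\mid O_{k,l},v,v')\ge0.$$
The same argument applies to weak measurements. Hence $F$ is nondecreasing and concave in each variable.

Fix $0<\gamma<\delta/6$ and put $k_0=\lceil\gamma d_0\rceil$. Call $(k,l)$ *admissible* if $k_0\le k\le d$ and $k+l\le(1-\gamma)p$. Implied constants may depend on $\gamma$, $\delta$ and the limit of $d/\Lambda$. All estimates are uniform over admissible pairs.

For an admissible pair, write $O=O_{k,l}$. Let $W$ be the orthogonal complement of the measured directions, and let $n=\dim W\ge\gamma p$. Define
$$\hat U=\mathbb E[U\mid O],\qquad \Delta=\frac{P_W(U-\hat U)}{\sqrt n},\qquad m=\mathbb E[\|\Delta\|^2\mid O].$$
Given $(X,O)$, the next direction $v$ is uniform on the unit sphere of $W$. Let $\zeta=\sqrt n\langle v,\Delta\rangle$, and let $\nu$ be the law of $\zeta$ given $(O,v)$.

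Every fixed moment of $\|\Delta\|$, $m$ and $\zeta$ is bounded for large $C$. To see this, let $U^*$ be an independent draw from the posterior of $U$. Given the basis, the probability that $(U,U^*)$ takes a specified pair of distinct values is at most the left side of (3) for that pair. Using only $k_0$ strong measurements, Lemma 2 and $\sum_{i,j}\sqrt{\pi_i\pi_j}\le C$ give
$$\Pr(\|U-U^*\|^2>xp)\le C(1+ax/4)^{-k_0/2}\le\Big[\frac{(1+a)^{1/\gamma}}{1+ax/4}\Big]^{\gamma d_0/2}.$$
This bounds the moments of $\|U-U^*\|^2/p$. The assertion follows from Jensen's inequality, $n\ge\gamma p$, and the bounded moments of a coordinate of $\sqrt n\,v$.

With $\mathcal W_2$ the quadratic Wasserstein distance, define the bounded quantity
$$\omega(k,l)=\mathbb E\big|\|\Delta\|^2-m\big|+\mathbb E\,\mathcal W_2^2\big(\nu,N(0,m)\big).$$
Set $\omega=0$ at inadmissible pairs.

**Lemma 3.** $\ \max_l\frac1d\sum_k\omega(k,l)\to0$.

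*Proof.* For fixed $l$, the sum of $J$ over admissible $k$ telescopes. If it is nonempty, it is at most the gain from one strong measurement at $(k_0,l)$, and so
$$\sum_kJ(k,l)\le \tfrac a2\,\mathbb E\zeta^2=O(1).\tag{6}$$
Thus $J=O(d^{-1/2})$ for all but $\sqrt d$ values of $k$. It suffices to show that $\omega\to0$ along any sequence of admissible pairs with $J\to0$.

Let $\zeta,\zeta'$ correspond to two new directions $v,v'$. Center the two strong measurements at their conditional means. By Pinsker's inequality, their conditional joint law and the product of its marginals have expected total variation distance $O(\sqrt J)$. By Cauchy–Schwarz and the moment bounds, their conditional covariance and that of their squares tend to zero in $L^1$. Bounded higher moments give convergence in $L^2$. Independent noise does not affect these covariances, so
$$\operatorname{Cov}(\zeta,\zeta'\mid O,v,v')\to0,\qquad \operatorname{Cov}(\zeta^2,\zeta'^2\mid O,v,v')\to0\quad\text{in }L^2.$$

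For fixed $x_1,\dots,x_4\in W$, a random orthonormal pair satisfies
$$n^2\,\mathbb E\langle v,x_1\rangle\langle v,x_2\rangle\langle v',x_3\rangle\langle v',x_4\rangle=\langle x_1,x_2\rangle\langle x_3,x_4\rangle+O\Big(\frac1n\prod_i\|x_i\|\Big).$$
Let $\Delta^*$ be an independent posterior copy of $\Delta$. By this identity, the mean square of the first covariance is $\mathbb E\langle\Delta,\Delta^*\rangle^2+O(1/n)$. The mean of the second is $\mathbb E(\|\Delta\|^2-m)^2+O(1/n)$. Hence
$$\|\Delta\|^2-m\to0,\qquad\|\Delta-\Delta^*\|^2-2m\to0\quad\text{in }L^2.\tag{7}$$

Let $\hat\nu$ be the characteristic function of $\nu$. Uniformly for bounded $x\in W$, we have $\mathbb E_v e^{i\sqrt n\langle v,x\rangle}=e^{-\|x\|^2/2}+o(1)$. Apply this to $t\Delta$ and to $t(\Delta-\Delta^*)$. By (7),
$$\mathbb E[\hat\nu(t)\mid O]-e^{-t^2m/2}\to0,\qquad \mathbb E[|\hat\nu(t)|^2\mid O]-e^{-t^2m}\to0\quad\text{in }L^1.$$
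Therefore $\mathbb E|\hat\nu(t)-e^{-t^2m/2}|^2\to0$ for every $t$.

The laws with fourth moment at most a given constant form a $\mathcal W_2$-compact set. On this set, the $L^2(e^{-t^2}dt)$ distance between characteristic functions induces the same topology. So $\mathcal W_2(\nu,N(0,m))\to0$ in probability, and in $L^2$ by the moment bounds. □

We can now evaluate a new measurement of strength $b\in\{a,\tau\}$. Its centered value is $y=\sqrt b\,\zeta+z$. Let $q$ be its density given $(O,v)$, let $\bar q$ be the density of $N(0,1+bm)$, and let $\phi$ be that of $N(0,1)$. Convexity of relative entropy, applied to an optimal coupling, gives
$$\mathbb E\ln\frac{q(y)}{\bar q(y)}\le\frac b2\,\omega.\tag{8}$$
Define
$$\iota=\ln\frac{\phi(z)}{\bar q(y)}=\psi_b(m)+\frac{b\zeta^2+2\sqrt b\,\zeta z-bmz^2}{2(1+bm)}.$$
Then
$$\mathbb E[\iota\mid X,O]=\psi_b(m)+\frac{b(\|\Delta\|^2-m)}{2(1+bm)},\qquad\mathbb E(\iota-\psi_b(m))^2=O(b).\tag{9}$$
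The increase in $F$ due to this measurement is $\mathbb E\ln(\phi(z)/q(y))$. Consequently,
$$\mathbb E\psi_b(m)-\frac b2\,\omega\ \le\ \text{increase in }F\ \le\ \mathbb E\psi_b(m).\tag{10}$$

To apply (5), we need $m\le1$ with high probability. A bound on its mean would not suffice. Put $\Omega(k)=\frac1p\sum_l\omega(k,l)$. By Lemma 3, $\frac1d\sum_k\Omega(k)\to0$.

**Lemma 4.** *If $(k,l)$ is admissible and*
$$\frac{k-k_0}{d_0}+\frac lp\ge1+\gamma,\tag{11}$$
*then $\Pr(m>1)\le O(\Omega(k))+o(1)$.*

*Proof.* Build $O$ from $O_{k_0,0}$ one measurement at a time, taking the strong ones first. Step $j$ has strength $b_j$ and starts from the data $O_j$. The other quantities at that step also carry the subscript $j$. All intermediate pairs are admissible, and $\sum_jb_j=O(\Lambda)$. Lemma 3 gives
$$\Xi:=\sum_jb_j\omega_j\le\Lambda\big(O(\Omega(k))+o(1)\big).$$

Let $Z=\sum_j\ln(q_j(y_j)/\bar q_j(y_j))$, and write $\Pr(X\mid\cdot)$ for the posterior probability of the true value. By Bayes' formula,
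$$\sum_j\iota_j=Z+\ln\frac{\Pr(X\mid O)}{\Pr(X\mid O_{k_0,0})}\le Z-\ln\Pr(X\mid O_{k_0,0}).$$
Since $X$ has at most $C$ values, $-\ln\Pr(X\mid O_{k_0,0})$ exceeds $\Lambda+x$ with probability at most $e^{-x}$. Also $\mathbb Ee^{-Z}=1$, and $\mathbb EZ\le\Xi/2$ by (8). So $\mathbb E|Z|\le\Xi/2+2$.

The variables $\iota_j-\mathbb E[\iota_j\mid X,O_j]$ are martingale differences. By (9), their total variance is $O(\Lambda)$. Combining these facts with the conditional mean in (9) gives
$$\mathbb E\Big(\sum_j\psi_{b_j}(m_j)-\Lambda\Big)_+\le\Xi+O(\sqrt\Lambda).\tag{12}$$

We next compare the final variance $m$ with $m_j$. The posterior mean minimizes squared error, so
$$m\le\mathbb E\big[\|P_W(U-\hat U_j)\|^2/n\ \big|\ O\big].$$
Given $(X,O_j)$, the space $W$ is a random $n$-dimensional subspace of $W_j$. Under that conditioning, $\|P_W(U-\hat U_j)\|^2/n$ has mean $\|\Delta_j\|^2$ and variance at most $2\|\Delta_j\|^4/n$. Since $m_j$ is determined by $O$, it follows that
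$$\mathbb E(m-m_j)_+\le\omega_j+O(n^{-1/2}).$$
The function $\psi_b$ is increasing and $(b/2)$-Lipschitz. Thus (12) implies
$$\mathbb E\Big(\sum_j\psi_{b_j}(m)-\Lambda\Big)_+\le2\Xi+o(\Lambda).$$
When $m>1$, this sum is at least $(1+\gamma)\Lambda$, by (4) and (11). Markov's inequality completes the proof. □

We now perform the exchange. At an admissible pair satisfying (11), let $F_{\rm s}$ and $F_{\rm w}$ be the increases in $F$ due to one strong and one weak measurement. By (5), (10), Lemma 4 and Cauchy–Schwarz,
$$pF_{\rm w}-d_0F_{\rm s}\le\frac{p\tau}2\,\mathbb E[m\mathbf 1_{m>1}]+\frac{d_0a}2\,\omega\le O(\Lambda)\big(\omega(k,l)+\sqrt{\Omega(k)}+o(1)\big).$$
Let $h=\lfloor\sqrt d\rfloor$ and $N=\lfloor hp/d_0\rfloor$. Concavity gives $F(k,l+N)-F(k,l)\le NF_{\rm w}$. The definition of $J$ gives $F(k+h,l)-F(k,l)\ge hF_{\rm s}-h\sum_{i=0}^{h-1}J(k+i,l)$. Therefore
$$F(k,l+N)-F(k+h,l)\le O(h)\Big(\omega(k,l)+\sqrt{\Omega(k)}+\sum_{i=0}^{h-1}J(k+i,l)+o(1)\Big).\tag{13}$$

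Put $\beta=6\gamma/\delta$ and $M=\lfloor(1-\beta)d_0/h\rfloor$. Choose an integer $k_1$ uniformly from $[(1+3\gamma)d_0,(1+4\gamma)d_0]$, so that $k_1\le d$. We apply (13) at
$$(k,l)=(k_1-(j+1)h,\ jN),\qquad j=0,\dots,M-1.$$
All pairs involved are admissible. Indeed, $k_1-Mh\ge k_0$, and for $j\le M$,
$$k_1-jh+jN\le(1-\beta)p+(4\gamma+\beta)d_0\le(1-\gamma)p,$$
because $d_0\le p/(1+\delta)$. The left side of (11) is at least $1+2\gamma-o(1)$, so (11) also holds.

For each $j$, the value of $l$ is fixed, while $k$ is uniform over about $\gamma d_0$ integers. By Lemma 3 and (6), the bracket in (13) has mean $o(1)$, uniformly in $j$. Summing over $j$ gives
$$\mathbb EF(k_1-Mh,MN)\le\mathbb EF(k_1,0)+o(\Lambda)\le F(d,0)+o(\Lambda).$$
By monotonicity, concavity and $F(0,p)\le\Lambda$, the left side is at least
$$F(0,MN)\ge\frac{MN}pF(0,p)\ge F(0,p)-(\beta+o(1))\Lambda.$$
Letting $\gamma\to0$ proves Theorem 3. □

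### 3.4 From information to the Bayes error

A loss of $o(\Lambda)$ nats could still change the Bayes error by a constant. We therefore use Theorem 3 only to exclude distant classes. The remaining competitors are handled by coupling the noise in $V$ with noise in the whole space.

**Lemma 5.** *Consider a sequence of problems in which all classes are reliable, with $\eta$ fixed. Suppose $d\to\infty$, and $\lambda^2=sd/p$ is bounded and at least $1+\varepsilon$. For each class $i$, let $\mathcal N_i$ be a nonrandom set of at most $e^{o(d)}$ other classes, uniformly in $i$. In a random $d$-dimensional subspace at gain $s$, the probability that some class in $\mathcal N_Y$ has posterior at least that of $Y$ is at most $e(1)+o(1)$.*

*Proof.* Condition on $Y=i$. As $V$ is random, $z/\|z\|$ is uniform on the unit sphere of $\mathbb R^p$. With an independent $\chi_p$ variable $\chi$, the vector $g=\chi z/\|z\|$ is standard Gaussian in $\mathbb R^p$. Put $\hat\lambda=\sqrt s\|z\|/\chi$. Class $j$ has posterior at least that of $i$ exactly when
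$$\langle g,u\rangle\ge\frac{s\|P_Vu\|^2/2+w}{\hat\lambda}.\tag{14}$$

By Lemma 2 and the law of large numbers, there is a sequence $\alpha\to0$ such that, with probability $1-o(1)$,
$$|\hat\lambda/\lambda-1|\le\alpha\quad\text{and}\quad s\|P_Vu\|^2\ge(1-\alpha)\lambda^2r^2\ \text{ for all }j\in\mathcal N_i .$$
On this event, Lemma 1(ii) shows that the right side of (14) is at least $T(\lambda)-O(\alpha)(r^2+r)$.

Let $\lambda'=\lambda-\sqrt\alpha$, which is eventually at least 1, and let $c=(1-(1+\varepsilon)^{-1/2})/4$. By (2), the last expression is eventually at least
$$T(\lambda')+\sqrt\alpha\,r\,(cr-\kappa-1).$$
For $r>(\kappa+1)/c$, this exceeds $T(\lambda')$. By Lemma 1(i), only a bounded number of classes have smaller $r$. For each of them, $\langle g,u\rangle\sim N(0,r^2)$ falls in $[T(\lambda')-(\kappa+1)\sqrt\alpha\,r,\ T(\lambda')]$ with probability $O(\sqrt\alpha)$.

Thus, outside an event of probability $o(1)$, (14) for any $j\in\mathcal N_i$ implies $\langle g,u\rangle>T(\lambda')$. The Bayes rule in $\mathbb R^p$ at gain $\lambda'^2$ then misclassifies $\lambda'\mu_i+g$. Averaging over $i$ gives $e(\lambda'^2)+o(1)\le e(1)+o(1)$. □

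*Proof of Theorem 1(a).* Take $\eta=\varepsilon/2$. By Section 3.1, it suffices to prove $\mathbb Ee_V(s)\le e(1)+o(1)$ along any sequence with $C\to\infty$ in which all classes are reliable. The case $d=p$ is trivial, so assume $d<p$.

Decrease $s$ until $d=(1+\varepsilon)D$, that is, until $s\tau=C^{2(1+\varepsilon)/d}-1$. Bernoulli's inequality and $p\tau\ge2\Lambda$ give
$$1+\varepsilon\le\frac{sd}p\le\frac d{2\Lambda}\big(e^{2(1+\varepsilon)\Lambda/d}-1\big).\tag{15}$$
By passing to subsequences, we may assume that $d/\Lambda\to\rho\in[0,\infty]$.

If $\rho=0$, then $s/S\ge C^{2\varepsilon/d}\to\infty$, and Theorem 2 gives the result. If $\rho>0$, the right side of (15) is bounded. For $\rho=\infty$ we have $C=e^{o(d)}$, so Lemma 5 applies with $\mathcal N_i$ containing all other classes.

It remains to treat $0<\rho<\infty$. Fix $t>1$ with $t^{-6}(1+\varepsilon)>1+\varepsilon/2$.

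*Step 1: little entropy remains in the whole space.* We use a blowing-up argument in the manner of [2]. The Gaussian isoperimetric inequality [6] states that the $x$-neighborhood of a set of standard Gaussian measure at least $\Phi(-\kappa)$ has measure at least $\Phi(x-\kappa)$. So, for $b>0$, the point $\mu_i+g$ is within $\kappa+b$ of $\mathcal R_i$ with probability at least $\Phi(b)$. In that case,
$$\langle g,u\rangle\le T(1)+(\kappa+b)r\quad\text{for all }j\ne i .$$
By (2), this is less than $T(t)$ whenever $r$ exceeds a constant $R=R(b,t,\eta)$. Hence the Bayes decision at gain $t^2$ is within $R$ of the true mean with probability at least $\Phi(b)$. Fano's inequality for lists and Lemma 1(i) give
$$H(Y\mid t\mu_Y+g)\le\ln(2\eta^{-2})+3R^2+\Phi(-b)\Lambda.$$
As $b$ is arbitrary, this entropy is $o(\Lambda)$.

*Step 2: the projection yields a short list.* Let $v_1,\dots,v_d$ be a random orthonormal basis of $V$. An observation at gain $s$ is statistically equivalent to two observations with independent noise, at gains $s/t^2$ and $s_2=(1-t^{-2})s$. Let $O$ consist of the first $d'=\lfloor d/t^2\rfloor$ coordinates of the first observation, with their directions.

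Apply Theorem 3 to $X=t\mu_Y$, with dimension $d'$, gain $s/t^4$ and $\delta=\varepsilon/2$. Its hypothesis holds by the choice of $t$, because $\ln(1+s\tau/t^4)\ge t^{-4}\ln(1+s\tau)$. Together with Step 1, it gives $H(Y\mid O)=o(\Lambda)$.

By Markov's inequality, the posterior of the true class is at least $e^{-o(d)}$ with probability $1-o(1)$. So $O$ determines a list of $e^{o(d)}$ classes that contains $Y$ with probability $1-o(1)$.

*Step 3: distant classes are excluded.* Let $\hat Y$ be the member of the list with the largest likelihood under the second observation. Given $(Y,O)$, write $\mu_j-\mu_Y=u_1+u_2$, where $u_1$ lies in the span of $v_1,\dots,v_{d'}$ and $u_2$ is orthogonal to it. The other $d-d'$ directions are still random. By the Gaussian tail bound and Lemma 2, class $j$ has likelihood at least that of $Y$ with probability at most
$$e^{-s_2\|u_1\|^2/8}\Big(1+\frac{s_2\|u_2\|^2}{4p}\Big)^{-(d-d')/2}.$$
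Recall that $s\ge sd/p\ge1$. For any fixed $\theta>0$, this bound is therefore exponentially small in $d$ when $\|u_1\|^2+\|u_2\|^2\ge\theta d$. Take a union bound over the list, and let $\theta\to0$ slowly enough. We obtain $\|\mu_{\hat Y}-\mu_Y\|^2\le\theta d$ with probability $1-o(1)$.

*Step 4: the final decision.* Among the classes within $\sqrt{\theta d}$ of $\mu_{\hat Y}$, choose one with the largest posterior given the entire projected observation. When Step 3 succeeds, $Y$ is a candidate, and every candidate is within $2\sqrt{\theta d}$ of $\mu_Y$.

Let $\mathcal N_i$ contain the other classes within $2\sqrt{\theta d}$ of $\mu_i$. Lemma 1(i) gives $|\mathcal N_i|\le\eta^{-2}e^{12\theta d}=e^{o(d)}$. By Lemma 5, this classifier has error at most $e(1)+o(1)$. The Bayes classifier does at least as well. □

### 3.5 The matching lower bound

*Proof of Theorem 1(b).* Let $\gamma=\varepsilon/8$. Start with $C$ equally likely classes in $\mathbb R^C$ whose means are orthogonal, with squared length $2(1+\gamma)\Lambda$. Their Bayes error at gain 1 tends to zero, because the largest of $C$ independent standard Normal variables is below $\sqrt{2\Lambda}$ with probability tending to one.

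Apply part (a), with $\gamma$ in place of $\varepsilon$, to reduce the dimension from $C$ to $p$ at gain
$$s_0=\frac{(1+\tau)^{1+\gamma}-1}{C^{2/C}-1}.$$
For some subspace, the projected means multiplied by $\sqrt{s_0}$ form a problem in $\mathbb R^p$ with $e(1)\le\varepsilon$. The second moment matrix of these means is $\tau'I$, where
$$\tau'=\frac{2(1+\gamma)\Lambda s_0}C\le(1+\gamma)\big((1+\tau)^{1+\gamma}-1\big)\le(1+\gamma)^2(1+\tau)^\gamma\,\tau.$$
For $s\ge1$, it follows that $1+s\tau'\le(1+s\tau)^{\gamma+(1+\gamma)^2}\le(1+s\tau)^{1+4\gamma}$.

Gaussian vectors maximize entropy for a given second moment. So the observation in any $d$-dimensional subspace carries at most
$$\frac d2\ln(1+s\tau')\le(1+4\gamma)\frac dD\Lambda$$
nats about $Y$. For $d\le D$, Fano's inequality gives $e_V(s)\ge1-d/D-4\gamma-(\ln2)/\Lambda$, which proves the claim for large $C$. For $d>D$ there is nothing to prove. □

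The procedure that attains Theorem 1 is short. First, whiten the data and restrict it to the span of the centered means. Second, project onto a random subspace of dimension $\min(p,\lceil(1+\varepsilon)D\rceil)$. Finally, apply the Bayes rule there, which is the nearest mean rule when the priors are equal.

## 4 Extensions and Approximations

### 4.1 A given number of features

In visualization, $d$ is fixed in advance, and we ask what margin it requires. Theorem 2 shows that a constant multiple of $S$ suffices. Below another constant multiple of $S$, every subspace can fail almost completely.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $K'$ and $C_0$ with the following property. If $C\ge C_0$ and $1\le d<p<C$, some problem in $\mathbb R^p$ with $C$ equally likely classes has $e(1)\le\varepsilon$, while $e_V(s)\ge1-\varepsilon$ for every $d$-dimensional $V$ and every $s\le S/K'$.*

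*Proof.* Repeat the construction of Section 3.5, with orthogonal means of squared length $4\Lambda$. Use Theorem 2, with accuracy $\varepsilon/2$ and constant $K$, in place of Theorem 1(a). This gives a problem in $\mathbb R^p$ with $e(1)\le\varepsilon$ and second moment matrix $\tau'I$, where $\tau'\le2K\tau$.

Let $\eta=\varepsilon/3$. For any $V$, all but a fraction $\eta$ of the vectors $\sqrt sP_V\mu_i$ have squared length at most $ds\tau'/\eta$. Apply Lemma 1(i) to the projected problem, and put $c=12K/(\eta K')$, with $K'$ large enough that $c\le1$. The number of those vectors whose classes are reliable is at most
$$\eta^{-2}\big(1-c+cC^{2/d}\big)^{d/2}\le\eta^{-2}\big(1-c+cC^2\big)^{1/2},$$
by the power mean inequality. The probability of correct classification is therefore at most $2\eta+\eta^{-2}(1/C+\sqrt c)$. This is at most $\varepsilon$ when $K'$ and $C_0$ are large. □

For $p=C-1$ and fixed $\varepsilon$, one feature thus requires a worst-case margin of order $C^3/\ln C$, and two features require order $C^2/\ln C$. The first of these gives the worst-case performance of the one-dimensional Bayes optimal algorithm of [12].

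### 4.2 Approximations

Formula (1) simplifies at its two extremes:
$$D\approx\frac ps\quad(s\tau\ll1),\qquad\qquad\frac1D\approx\frac1p+\frac{\ln s}{2\ln C}\quad(\tau\gg1).$$
In the first range, doubling the margin halves the number of features. In the second, where the classes are very numerous, the margin helps only logarithmically.

For the example of the Introduction, $C=10^6$ and $p=512$ give $D\approx263$, $63$ and $15$ at $s=2$, $10$ and $100$. These are values of the asymptotic formula, since our proof does not give an explicit $C_0$.

### 4.3 Gaussian channel codes

Equally likely class means form a code for the Gaussian channel. Consider any sequence of codes with $C\to\infty$ words of length $p$, average power $(1+o(1))\tau$ per coordinate, and vanishing error in unit noise. Such codes operate at the Shannon limit.

For any $d\le p$, apply Theorem 1(a) with $\varepsilon\to0$ slowly and $s\tau=C^{2(1+\varepsilon)/d}-1$. The rescaled random projections have vanishing expected error and expected power $(1+o(1))s\tau$ per coordinate. Their rate $\Lambda/d$ is a fraction $1-o(1)$ of the capacity at that power. Thus a random rotation, followed by deletion of coordinates and rescaling, turns every such sequence into a capacity-achieving one at any higher rate.

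## 5 Conclusions

We have shown that formula (1) gives, to first order as $C\to\infty$ and up to rounding, the worst-case number of linear features needed for homoscedastic Gaussian classes. The upper bound holds for all means and priors and is attained by a random subspace. The lower bound holds for every subspace. The advantage of Bayes optimal feature extraction over random projection, which can be large on a particular problem, therefore disappears to first order in the worst case.

For each given $d$, Theorems 2 and 4 determine the required margin up to factors depending only on the accuracy. The exact constant in this margin when $d=o(\ln C)$ remains open, as do the cases of estimated parameters and unequal covariances.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $C$, $\Lambda$ | number of classes, and $\ln C$ |
| $p$, $d$ | original and reduced dimensions |
| $s$ | gain, or noise margin |
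| $e(s)$, $e_V(s)$ | Bayes error in $\mathbb R^p$ and in $V$ |
| $\tau$ | $C^{2/p}-1$ |
| $D$ | $2\Lambda/\ln(1+s\tau)$ |
| $S$ | $(C^{2/d}-1)/\tau$ |
| $I$, $H$ | mutual information and entropy, in nats |
| $F(k,l)$ | information in $k$ strong and $l$ weak measurements |
| $m$ | normalized posterior variance per unmeasured coordinate |
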